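# WORST-CASE CONVERGENCE EXPONENTS OF STOCHASTIC AVERAGED PDMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed optimisation algorithms have to cope with inactive nodes and lost messages. The θ-averaged primal-dual method of multipliers (PDMM), which includes ADMM, is known to converge under such random updates. Its synchronous version reduces the squared optimality residual at the rate $1/k$. We study the mean squared residual of the last iterate when $\theta\in(0,1)$ is constant and every message is updated with the same probability $\mu\in(0,1)$, in an i.i.d. fashion over time. We take the worst case over all networks, dimensions, linear edge constraints and dependences between links. Put $\eta=\theta(1-\mu)/(1-\theta\mu)$, and let $\sigma\in(0,1)$ solve
$$\eta\,\sup_{x>0}\int_0^1 xe^{-xu}(1-u)^{-\sigma}\,du=1 .$$
For quadratic costs, the worst case is $k^{-(1+\sigma)/2+o(1)}$. For general convex costs, it is at least $k^{-1/(2-\sigma)-o(1)}$, which is slower by a power of $k$. This second exponent is exact when $\eta\ge\eta_0\approx0.778$. For smaller $\eta$ we prove the upper bound $k^{-1+\eta/2+o(1)}$, which leaves a gap. The same statements hold for random block-coordinate iterations of affine and of general nonexpansive operators.

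**Index Terms**— distributed optimisation, PDMM, asynchronous algorithms, transmission loss, convergence rate

## 1. INTRODUCTION

Networks of wireless devices rarely operate in lockstep. Nodes wake up at different moments, and part of what they transmit never arrives. An algorithm for such a network should converge in spite of this, and its user would like to know how much speed is lost.

The primal-dual method of multipliers (PDMM) [2, 3] is well suited to this setting. Jordan, Sherson and Heusdens [1] model asynchrony and transmission loss together as a stochastic Banach-Picard iteration. They prove almost sure convergence for differentiable, strongly convex costs. For arbitrary convex costs they use θ-averaging, for which convergence follows from [4, 5, 6]. ADMM is the case $\theta=1/2$. In their simulations of a fixed quadratic problem, losses merely stretch the time axis. This raises the question whether random updates preserve the convergence rate in general.

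Without randomness, the squared residual of the last iterate is $O(1/k)$ [8]. This order is already attained by plane rotations, so nonlinear operators are no worse than linear ones [9]. With random updates, the rate $O(1/k)$ is known for time averages [10], and local linear convergence is known under strong convexity and smoothness [7]. Last-iterate bounds for stochastic fixed point iterations are given in [11, 12]. The closest of these is [12], which obtains $O(k^{-1+\epsilon})$ when the noise variance is proportional to the squared residual, as it is here. It uses decaying step sizes, however, which requires a shared iteration counter. For stochastic gradient descent with a constant step size, an upper bound with a step-size-dependent exponent appears in [13]; see also [14]. That analysis uses function values, which a general nonexpansive operator does not have.

In this paper we consider constant θ and equal update probabilities. With $\eta$ and $\sigma$ as in the abstract, we obtain the following worst-case mean squared residuals.

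| Costs | Range | Worst case after $k$ iterations |
|---|---|---|
| quadratic | $0<\eta<1$ | $k^{-(1+\sigma)/2+o(1)}$ |
| convex | $\eta_0\le\eta<1$ | $k^{-1/(2-\sigma)+o(1)}$ |
| convex | $0<\eta<1$ | between $k^{-1/(2-\sigma)-o(1)}$ and $k^{-1+\eta/2+o(1)}$ |

To our knowledge, these exponents have not been determined before. They show that the loss probability enters the order of convergence itself. They also show that randomness separates convex from quadratic problems. The upper bounds allow any dependence between links. The lower bounds use problems whose size grows with $k$, on networks in which matchings are activated at random.

Several ingredients are borrowed. Weights that grow towards the final iteration are used in [15, 13]. Combining monotonicity inequalities over time shifts goes back to Zames and Falb [16], and random walks enter the analysis of averaged iterations in [17]. The travelling pulse in Section 4.3 adapts Feynman's clock construction [18].

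## 2. BACKGROUND

### 2.1. Problem Statement

Let $(\mathcal V,\mathcal E)$ be an undirected graph with neighbourhoods $\mathcal N_i$. Node $i$ has a convex, closed and proper (CCP) cost $f_i$. As in [1], the problem is
$$\min\ \sum_{i\in\mathcal V}f_i(\mathbf x_i)\quad\text{s.t.}\quad \mathbf A_{i|j}\mathbf x_i+\mathbf A_{j|i}\mathbf x_j=\mathbf b_{i,j}\quad\forall (i,j)\in\mathcal E. \tag{1}$$

### 2.2. PDMM

Node $i$ stores an auxiliary variable $\mathbf z_{i|j}$ for each $j\in\mathcal N_i$. For $\rho>0$, the PDMM operator $T_{\rm P}$ is given by
$$\begin{aligned}
\mathbf x_i&\in\arg\min_{\mathbf x}\Big[f_i(\mathbf x)+\sum_{j\in\mathcal N_i}\Big(\langle \mathbf z_{i|j},\mathbf A_{i|j}\mathbf x\rangle+\tfrac\rho2\|\mathbf A_{i|j}\mathbf x-\tfrac12\mathbf b_{i,j}\|^2\Big)\Big],\\
(T_{\rm P}\mathbf z)_{j|i}&=\mathbf z_{i|j}+2\rho(\mathbf A_{i|j}\mathbf x_i-\tfrac12\mathbf b_{i,j}).
\end{aligned}\tag{2}$$
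We assume that the minimisers exist and that $T_{\rm P}$ has a fixed point. The operator is nonexpansive [3], and it is affine when the costs are quadratic.

The vectors $\boldsymbol\pi_{i|j}=\mathbf z_{i|j}+\rho(\mathbf A_{i|j}\mathbf x_i-\frac12\mathbf b_{i,j})$ satisfy $0\in\partial f_i(\mathbf x_i)+\sum_j\mathbf A_{i|j}^T\boldsymbol\pi_{i|j}$, and
$$\|\mathbf z-T_{\rm P}\mathbf z\|^2=2\sum_{(i,j)\in\mathcal E}\Big(\|\boldsymbol\pi_{i|j}-\boldsymbol\pi_{j|i}\|^2+\rho^2\|\mathbf A_{i|j}\mathbf x_i+\mathbf A_{j|i}\mathbf x_j-\mathbf b_{i,j}\|^2\Big).$$
The fixed point residual therefore measures the violation of the optimality conditions of (1).

## 3. STOCHASTIC PDMM

In this section we prove the upper bounds. We first bound the total residual near iteration $k$. We then show that the residual cannot be concentrated on too few iterations.

### 3.1. Definitions

Let $T$ be a nonexpansive operator on a finite-dimensional real Hilbert space $H=H_1\oplus\dots\oplus H_N$, with a fixed point $z^*$. An *updating matrix* $U$ multiplies each block $H_b$ by a random variable $U_b\in\{0,1\}$. For PDMM, the blocks are the directed edges.

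**Definition 3.1.** For $\theta\in(0,1)$ and a deterministic $z_0$, the *stochastic θ-averaged iteration* is
$$z_{t+1}=z_t-\theta U_{t+1}r_t,\qquad r_t=z_t-Tz_t. \tag{3}$$
We write $a_t=\mathbb E\|r_t\|^2$ and $R=\|z_0-z^*\|$.

**Assumption 3.1.** The matrices $U_1,U_2,\dots$ are i.i.d.

**Assumption 3.2.** $\mathbb E[U_t]=\mu I$ for some $\mu\in(0,1)$.

Both assumptions are in force throughout. The blocks of a single matrix may be dependent. Put
$$\tau=\theta\mu,\qquad c=\tau(1-\tau),\qquad \eta=\frac{\theta(1-\mu)}{1-\theta\mu}\in(0,1).$$
Let $\mathbb E_t$ denote expectation given $U_1,\dots,U_t$. Then
$$z_{t+1}=z_t-\tau r_t+\xi_t,\qquad \mathbb E_t\xi_t=0,\qquad \mathbb E\|\xi_t\|^2=\eta c\,a_t. \tag{4}$$
For two points $z,z'$ with residuals $r,r'$, nonexpansiveness reads
$$2\langle z-z',r-r'\rangle\ge\|r-r'\|^2. \tag{5}$$
The mean step thus removes at least $c\,a_t$ from the mean squared error, and the noise returns a fraction $\eta$ of that amount.

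For $s\in[0,1)$ let
$$q_s(x)=\int_0^1xe^{-xu}(1-u)^{-s}\,du,\qquad Q(s)=\sup_{x>0}q_s(x).$$
The function $Q$ is convex and $Q(0)=1$. Chebyshev's integral inequality gives $Q(s)\le1/(1-s)$, and taking $x=1$ gives $Q(s)\ge1/(e(1-s))$. Using $(1-u)^{-s}\ge1+su$ and large $x$, we get $Q(s)>1$ for $s>0$. Hence $Q$ increases continuously and strictly from $1$ to $\infty$.

**Definition 3.2.** The number $\sigma\in(0,1)$ is the solution of $\eta Q(\sigma)=1$. We put $\eta_0=1/Q(1/2)$, so that $\sigma\le1/2$ exactly when $\eta\ge\eta_0$.

The identity $q_{1/2}(y^2)=2ye^{-y^2}\int_0^ye^{t^2}dt$ gives $\eta_0\approx0.778$.

Below, $C$ denotes constants that depend only on $\theta$, $\mu$ and the exponents under consideration.

### 3.2. Convergence proof

**Lemma 3.1.** *We have $\mathbb E\|z_t-z^*\|^2\le R^2$ and $\sum_ta_t\le CR^2$. For every $n\ge1$ there is a process $(\tilde z_t)_{t\ge n}$, with residuals $\tilde r_t$, such that $\tilde z_t$ has the law of $z_{t+1}$ and*
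$$\sup_{t\ge n}\mathbb E\|\tilde z_t-z_t\|^2+\sum_{t\ge n}\mathbb E\|\tilde r_t-r_t\|^2\le CR^2/n .$$

*Proof.* If two copies of (3) use the same updating matrices, (5) gives
$$\mathbb E\|\tilde z_{t+1}-z_{t+1}\|^2\le\mathbb E\|\tilde z_t-z_t\|^2-\tau(1-\theta)\,\mathbb E\|\tilde r_t-r_t\|^2. \tag{6}$$
The choice $\tilde z_t=z^*$ gives the first two claims, as in [5, 6]. Hence $a_j\le CR^2/n$ for some $j<n$. Put $\tilde z_j=z_j-\theta\tilde Ur_j$, where $\tilde U$ is an independent updating matrix, and continue with $U_{j+1},U_{j+2},\dots$. Since $\mathbb E\|\tilde z_j-z_j\|^2\le a_j$, summing (6) completes the proof. □

Fix $k$ and let $B(M)=\sum_{|t-k|\le M}a_t$.

**Lemma 3.2.** *Let $s>0$ satisfy* (i) *$s<\min(\sigma,1/2)$ or* (ii) *$s<2(1-\eta)/(2-\eta)$. Then $B(M)\le C(M/k)^sR^2$ for $1\le M\le k$.*

*Proof.* We construct a Lyapunov function from distances between two copies of the iteration, observed at different times.

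*Step 1: a test function.* We choose $\eta'\in(\eta,1)$ and a function $\psi$ on $[0,\infty)$ with
$$\psi(0)=0,\qquad\psi\le1,\qquad x\psi'(x)-s\psi(x)\ge x(\eta'-\psi(x)). \tag{7}$$

In case (i), take $\psi=q_s/Q(s)$ and $\eta'=1/Q(s)$. Differentiating $m^{-s}q_s(m\lambda)=\lambda\int_0^me^{-\lambda(m-u)}u^{-s}du$ with respect to $m$ gives $xq_s'-sq_s=x(1-q_s)$. This proves (7).

In case (ii), take $\psi(x)=1-e^{-2x}$ and define $\eta'$ by $s=2(1-\eta')/(2-\eta')$. With $b=1-\eta'$, the last condition in (7) becomes
$$x(1+b)(1+e^{-2x}/b)\ge2(1-e^{-2x}).$$
By Cauchy-Schwarz the left side is at least $x(1+e^{-x})^2$. The condition then follows from $x/2\ge\tanh(x/2)$.

*Step 2: a nonnegative kernel.* Let $\kappa=(1-\tau)/\tau$ and $\lambda(\omega)=\kappa|1-e^{\mathrm i\omega}|^2$. For real $m>0$, define an even kernel $G_m$ on $\mathbb Z$ by its Fourier transform
$$\hat G_m(\omega)=m^{-s}\big(1-\psi(m\lambda(\omega))\big)\ge0 .$$
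We claim that also $G_m(h)\ge0$ for all $h$. For $h=0$ this follows from $\hat G_m\ge0$.

Let $p_u$ be the law at time $u$ of the random walk on $\mathbb Z$ that jumps to each neighbour at rate $\kappa$. Then $\hat p_u=e^{-u\lambda}$. In case (ii), $G_m=m^{-s}p_{2m}\ge0$. In case (i), for $h\ne0$,
$$Q(s)\,G_m(h)=\int_0^m(m-u)^{-s}\,\partial_up_u(h)\,du .$$
Let $\mathsf t_h$ be the time at which the walk first hits $h$. The Laplace transform of $u\mapsto p_u(h)$ is $\mathbb E[e^{-\beta\mathsf t_h}]/\sqrt{\beta(\beta+4\kappa)}$. The Laplace transform of the last display, as a function of $m$, is therefore
$$\Gamma(1-s)\;\beta^{s-1/2}\;(\beta+4\kappa)^{-1/2}\;\mathbb E[e^{-\beta\mathsf t_h}].$$
Since $s<1/2$, every factor is the transform of a positive measure. Uniqueness of the transform and continuity in $m$ prove the claim.

*Step 3: the Lyapunov function.* Fix $\delta\in(0,1/4]$. Let $M\le k$ be large, and put
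$$L=\lceil M^{3/4}\rceil,\quad I_n=\{n,\dots,n+L-1\},\quad A_n=\sum_{t\in I_n}a_t,\quad m=m(n)=k+2\delta M-n .$$
We use $k-M\le n\le k+\delta M$, so that $\delta M\le m\le2M$. Let $z'$ be a copy of (3) that shares $U_1,\dots,U_n$ with $z$ and is independent afterwards. Define
$$D_n(t,u)=\mathbb E\|z_t-z'_u\|^2,\qquad \Lambda_n=\frac1{2L}\sum_{t,u\in I_n}G_{m(n)}(t-u)D_n(t,u)\ge0 .$$
Write $d_n(t)$ for the distance from $t$ to $\mathbb Z\setminus I_n$. Appendix A shows that
$$\Lambda_n\le Cm^{-s}\frac ML A_n, \tag{8}$$
$$\Lambda_{n+1}\le\Lambda_n-\frac{c(\eta'-\eta)}{L}m^{-s}A_n+Cm^{-s}\Big(\frac{\ln m}{m}A_n+\frac{\sqrt m}{L}\sum_{t\in I_n}\frac{a_t}{d_n(t)}\Big). \tag{9}$$

*Step 4: summation.* Every $t$ lies in at most $L$ windows. Hence some $n_*\in[k-M,k-M/2]$ has $A_{n_*}\le C(L/M)B(M)$. By (8), $\Lambda_{n_*}\le CM^{-s}B(M)$.

Sum (9) over $n_*\le n\le k+\delta M$. For each $t$ we have $\sum_{n:\,t\in I_n}1/d_n(t)\le2(1+\ln L)$. The error terms therefore add up to at most $C_\delta M^{-s-1/4}(\ln M)B(M)$.

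Each $t$ with $|t-k|\le\delta M$ lies in $L$ of the windows used. For large $M$, all of these have $m\le4\delta M$. It follows that
$$B(\delta M)\le C\delta^sB(M)\qquad\text{for }M_0(\delta)\le M\le k,$$
where $C$ does not depend on $\delta$.

Given $s'<s$, choose $\delta$ with $C\delta^s\le\delta^{s'}$ and iterate, starting from $B(k)\le CR^2$. This proves the lemma for $s'$, the values $M<M_0(\delta)$ being covered by monotonicity of $B$. Since (i) and (ii) are strict inequalities, the lemma follows. □

**Theorem 3.1.** *For every nonexpansive $T$ with a fixed point, and in particular for PDMM with CCP costs,*
$$a_k\le CR^2k^{-\gamma}\qquad\text{for all }k\ge1\text{ and }\gamma<\max\Big\{1-\frac\eta2,\ \frac1{2-\min(\sigma,1/2)}\Big\}.$$

*Proof.* Lemma 3.1 and the triangle inequality in $L^2$ give
$$\sum_{t\ge k/2}(\sqrt{a_{t+1}}-\sqrt{a_t})^2\le CR^2/k .$$
For an integer $1\le M\le k/2$, some $t\in(k-M,k]$ has $a_t\le B(M)/M$. By Cauchy-Schwarz and Lemma 3.2,
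$$a_k\le CR^2\big(M^{s-1}k^{-s}+M/k\big).$$
The choice $M=\lceil k^{(1-s)/(2-s)}\rceil$ yields the exponent $1/(2-s)$. Small $k$ are covered by $a_k\le4R^2$. Now let $s$ approach its limit in (i) or (ii). In case (ii), $1/(2-s)$ tends to $1-\eta/2$. □

### 3.3. Quadratic Costs

For linear operators the restriction $s<1/2$ can be removed. The next lemma allows the operator to vary with time, which is needed in Section 4.4.

**Lemma 3.3.** *Let $T_t$ be deterministic linear contractions, put $\bar T_t=(1-\tau)I+\tau T_t$, and run* (3) *with $r_t=(I-T_t)z_t$. Suppose that for every $j$ and every vector $\xi$ there is a measure $\varpi$ on $[0,1]$, of mass at most $K\|\xi\|^2$, such that*
$$c\,\|(I-T_{j+u})\bar T_{j+u-1}\cdots\bar T_j\xi\|^2\le\int\lambda(1-\lambda)^u\,d\varpi(\lambda)\qquad\forall u\ge0. \tag{10}$$
*If $K\eta Q(s)<1$, then $\sum_{t=k-M}^ka_t\le C_K(M/k)^s\|z_0\|^2$ for integers $1\le M\le k$.*

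*Proof.* A geometric random variable is the integer part of an exponential one. Hence, for every integer $m\ge1$,
$$\sum_{u=0}^{m-1}\lambda(1-\lambda)^u(m-u)^{-s}\le Q(s)m^{-s}.$$
Put $w_t=(k+m_0-t)^{-s}$ for an integer $m_0\ge1$. By (4), $r_t$ is a sum of linear images of $z_0,\xi_0,\dots,\xi_{t-1}$, and these images are orthogonal in $L^2$. Applying (10) to each of them gives
$$c\sum_{t\le k}w_ta_t\le KQ(s)\Big(w_0\|z_0\|^2+\eta c\sum_{t<k}w_{t+1}a_t\Big).$$
We have $w_{t+1}\le(1+1/m_0)w_t$ for $t<k$. For a sufficiently large constant $m_0$, the last sum can therefore be absorbed on the left. Thus $\sum_{t\le k}w_ta_t\le C_Kk^{-s}\|z_0\|^2$, which implies the claim. □

**Theorem 3.2.** *For every affine nonexpansive $T$ with a fixed point, and in particular for PDMM with convex quadratic costs,*
$$a_k\le CR^2k^{-\gamma}\qquad\text{for all }k\ge1\text{ and }\gamma<(1+\sigma)/2 .$$

*Proof.* Translate so that $z^*=0$. By the Sz.-Nagy dilation theorem [19], there is a unitary operator $\tilde T$ on a larger complex space such that $p(T)$ is the compression of $p(\tilde T)$ for every polynomial $p$. On the unit circle,
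$$|1-\tau+\tau\zeta|^2=1-\lambda,\qquad\lambda=c|1-\zeta|^2\in[0,1].$$
The spectral theorem thus gives (10) with $K=1$. So Lemma 3.3 applies to every $s<\sigma$.

Next let $\mathcal M=I-\theta U(I-T)$ and $\mathcal LX=\mathbb E[\mathcal MX\mathcal M^T]$. We regard $\mathcal L$ as an operator on symmetric matrices with the trace norm. By (6), $\|\mathcal L\|\le1$. By Lemma 3.1 with $n=t$, the matrix
$$(\mathcal L-I)\mathcal L^t(z_0z_0^T)=\mathbb E[\tilde z_t\tilde z_t^T-z_tz_t^T]$$
has trace norm at most $C\|z_0\|^2/\sqrt t$. Decomposing a symmetric matrix into rank-one terms gives $\|(\mathcal L-I)\mathcal L^t\|\le C/\sqrt t$. Multiplying $j$ such operators gives $\|(\mathcal L-I)^j\mathcal L^t\|\le C_jt^{-j/2}$ for $t\ge j$.

Since $a_t=\operatorname{tr}[(I-T)^T(I-T)\mathcal L^t(z_0z_0^T)]$, the $j$-th differences of $a_t$ are at most $C_jR^2t^{-j/2}$ in absolute value. A $j$-th difference with step $h$ is a sum of $h^j$ differences with step one. Hence, for $jh\le k/2$,
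$$a_k\le C_jR^2(h/\sqrt k)^j+2^j\sum_{i=1}^ja_{k-ih}.$$
Average this over $1\le h\le M=\lfloor k^{1/2-\epsilon}\rfloor$, with $j\ge1/\epsilon$. Lemma 3.3 gives $a_k\le CR^2(k^{-1}+M^{s-1}k^{-s})$ for large $k$. Let $s\uparrow\sigma$ and $\epsilon\downarrow0$. □

### 3.4. Asynchronous Schemes with Transmission Losses

Suppose that every node is active with probability $p$, and that every message sent is lost with probability $p_{\rm loss}$. Then Assumption 3.2 holds with $\mu=p(1-p_{\rm loss})$, provided this lies in $(0,1)$. This includes the activation of one uniformly chosen node per iteration, as simulated in [1].

Since $\eta<\theta$, Theorem 3.1 gives $a_k=O(k^{-3/4})$ for asynchronous ADMM with arbitrary CCP costs. The condition $\eta\ge\eta_0$ is equivalent to $\theta\ge\eta_0/(1-\mu+\eta_0\mu)$. For every $\mu$, it therefore covers an interval of averaging parameters adjoining standard PDMM.

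## 4. WORST-CASE PROBLEMS AND RESULTS

Fix $\theta$, $\mu$ and $\rho$. Let $W_k$ be the supremum of $a_k$ over all problems (1), all starting points with $R\le1$, and all updating matrices satisfying Assumptions 3.1 and 3.2. Let $W_k^{\rm q}$ be the same supremum for convex quadratic costs. Complex spaces below are regarded as real Hilbert spaces.

### 4.1. Reduction to Nonexpansive Operators

**Lemma 4.1.** *$W_k$ equals the corresponding supremum over all nonexpansive operators and block decompositions. Likewise, $W_k^{\rm q}$ equals the supremum over all linear contractions.*

*Proof.* It suffices to simulate a given operator $T$ on $H_1\oplus\dots\oplus H_N$. Take the complete bipartite graph $K_{N,N}$ and split its edges into $N$ perfect matchings. Each node has a variable in $H\oplus H$. An edge of matching $b$ requires its endpoints to agree on $H_b\oplus H_b$. Its constraint matrix is the restriction to this subspace at the left node, and minus this restriction at the right node. Both directions of all edges in matching $b$ are updated when $U_b=1$.

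For $v\in H$, define
$$\text{left: }\ x_v=\frac{(-v,Tv)}{2\rho},\ \ g_v=\frac{(-v,-Tv)}2;\qquad\text{right: }\ x_v=\frac{(-Tv,v)}{2\rho},\ \ g_v=\frac{(Tv,v)}2 .$$
On each side, $\langle g_v,x_{v'}\rangle=(\langle v,v'\rangle-\langle Tv,Tv'\rangle)/(4\rho)$ is symmetric in $v$ and $v'$. Following the usual construction of a convex function from its subgradients [20], give the nodes on that side the cost
$$f(x)=\sup_v\big\{\langle g_v,x\rangle-\tfrac12\langle g_v,x_v\rangle\big\}.$$
At $x=x_{v'}$, the expression in braces equals
$$\tfrac12\langle g_{v'},x_{v'}\rangle-\frac{\|v-v'\|^2-\|Tv-Tv'\|^2}{8\rho}.$$
This is maximal at $v=v'$. Hence $f$ is CCP and $g_v\in\partial f(x_v)$.

The auxiliary variables of a node stack into a vector in $H\oplus H$. By (2), a left node holding $(v,0)$ computes $x_v$ and sends $(0,Tv)$. A right node holding $(0,v)$ sends $(Tv,0)$. States of this form are thus preserved, and $v$ follows (3). Squared residuals and squared distances are both multiplied by $2N$, so their ratio is unchanged. Rescaling $T$ and $z_0$ restores $R\le1$.

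If $T$ is linear with $\|T\|<1$, the same messages are produced by quadratic costs with Hessian $\rho(I+S)(I-S)^{-1}\succ0$. Here $S=\begin{pmatrix}0&T^T\\T&0\end{pmatrix}$ on the left, and $T$ and $T^T$ are exchanged on the right. The case $\|T\|=1$ follows by continuity for fixed $k$. □

### 4.2. A Cascade of Rotations

Both lower bounds use the same mechanism. The noise created when $m$ iterations remain is placed in a rotating mode whose lifetime is of order $m$. As that mode decays, it creates noise of its own, which is treated in the same way.

Fix $\bar s\in(\sigma,1)$ and $x>0$ with $\eta q_{\bar s}(x)>1$. For $\varrho\in(0,1)$, put
$$\kappa_d=e^{-x(1-\varrho^{d-1})}-e^{-x(1-\varrho^d)}.$$
Splitting the integral $q_{\bar s}(x)$ at the points $1-\varrho^d$ shows that $\sum_{d\ge1}\kappa_d\varrho^{-\bar sd}\ge q_{\bar s}(x)$. We can therefore fix $\varrho$ close to one, and large integers $N$ and $d_0$, such that
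$$\bar\eta\sum_{d=1}^{d_0}\kappa_d\varrho^{-\bar sd}>1,\qquad\text{where }\ \bar\eta=\eta\Big(1-\frac1N\Big)e^{-x(1/\varrho-1)}. \tag{11}$$

Also fix $\alpha\in(0,1)$. For large $k$, put
$$m_l=\varrho^lk,\quad t_l=\lfloor k-m_l\rfloor,\quad\Delta_l=\Big\lceil\frac{m_l}{\ln k}\Big\rceil,\quad t_l'=t_{l-1}+\Delta_l,\quad\lambda_l=\frac x{m_l},\quad\omega_l=\sqrt{\lambda_l/c}.$$
Let $J=O(\ln k)$ be the largest index with $m_J\ge k^\alpha$. For $1\le l\le J$, we call $[t_{l-1},t_l')$ *transit phase* $l$ and $[t_l',t_l)$ *active phase* $l$. Put $\mathcal R_l=\{i\ge0:l-d_0\le i<l\}$.

From now on, constants may depend on these fixed parameters. All $o(1)$ terms are uniform in the indices as $k\to\infty$.

**Lemma 4.2.** *Let $E_i(t)\ge0$ with $E_0(0)=1$. Suppose that for $1\le l\le J$, $i\in\mathcal R_l$ and $t_l'\le t<t_l$,*
$$E_i(t_l')\ge(1-o(1))E_i(t_{l-1}), \tag{12}$$
$$E_i(t+1)\ge\big(1-(1+o(1))\lambda_i\big)E_i(t), \tag{13}$$
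$$E_l(t+1)\ge\big(1-(1+o(1))\lambda_l\big)E_l(t)+(1-o(1))\,\eta\Big(1-\frac1N\Big)\sum_{j\in\mathcal R_l}\lambda_jE_j(t). \tag{14}$$
*Then $E_J(t_J)\ge C^{-1}(m_J/k)^{\bar s}$ for large $k$.*

*Proof.* Put $X_l=E_l(t_l)$ and let $i=l-d\in\mathcal R_l$. By (12) and (13), throughout active phase $l$,
$$E_i(t)\ge(1-o(1))e^{-\lambda_i(t-t_i)}X_i .$$
The sum of $\lambda_ie^{-\lambda_i(t-t_i)}$ over this phase tends to $\kappa_d$. Of each amount added in (14), at least a fraction $e^{-x(1/\varrho-1)}-o(1)$ remains at time $t_l$. Hence
$$X_l\ge(1-o(1))\,\bar\eta\sum_{d=1}^{\min(l,d_0)}\kappa_dX_{l-d}.$$
This bounds $X_0,\dots,X_{d_0}$ below by a positive constant. Induction with (11) then gives $X_l\ge C^{-1}\varrho^{\bar sl}$. □

We realise (13) and (14) in $Z=(\mathbb C^N)^{\otimes J}$. Let $g=N^{-1/2}(1,\dots,1)^T$, and define the orthogonal projections
$$\Pi_0=(gg^T)^{\otimes J},\qquad\Pi_i=I^{\otimes(i-1)}\otimes(I-gg^T)\otimes(gg^T)^{\otimes(J-i)}\quad(1\le i\le J).$$
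They sum to the identity, and we call their ranges *layers*. Let $U^{[l]}$ act on the $l$-th tensor factor as a diagonal matrix of $N$ independent Bernoulli($\mu$) variables. It preserves the sum of layers $0,\dots,l$. For $r$ in that sum,
$$\mathbb E\|\Pi_l(U^{[l]}-\mu I)r\|^2=\mu(1-\mu)(1-1/N)\|r\|^2,$$
because each column of $I-gg^T$ has squared norm $1-1/N$.

Suppose that in active phase $l$ the state lies in these layers and the updating matrix is $U^{[l]}$. Suppose also that the operator multiplies layer $i$ by a scalar $\zeta_i$ with
$$c|1-\zeta_i|^2=(1+o(1))\lambda_i,\qquad0\le1-|\zeta_i|^2=o(\lambda_i). \tag{15}$$
Then the second moments of the layers satisfy (13) and (14). This follows from the orthogonality of the noise in (4) and the identity
$$|1-\tau+\tau\zeta|^2=1-\tau(1-|\zeta|^2)-c|1-\zeta|^2. \tag{16}$$

It remains to switch from $U^{[l-1]}$ to $U^{[l]}$ at the right time, although neither the operator nor the blocks may depend on time.

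### 4.3. Quadratic Costs

A linear operator can keep time with a travelling pulse, to an accuracy of about $\sqrt k$ iterations.

**Theorem 4.1.** *For every $\gamma>(1+\sigma)/2$, we have $W_k^{\rm q}\ge k^{-\gamma}$ for all large $k$.*

*Proof.* Take a small $\epsilon>0$, and put $\alpha=1/2+2\epsilon$ and $w=k^{1/2+\epsilon}$. On $\ell^2(\mathbb Z)\otimes Z$, let
$$T=\Sigma\otimes\sum_ie^{\mathrm i\omega_i}\Pi_i,$$
where $\Sigma$ is the right shift. Divide $\mathbb Z$ into $J$ consecutive zones, with the boundary between zones $l-1$ and $l$ at $\tau(t_{l-1}+\Delta_l/2)$. At positions in zone $l$, let the updating matrix act as $U^{[l]}$, with the same $N$ Bernoulli variables in all zones. This defines a fixed decomposition into $N$ blocks.

Start from $\varphi\otimes g^{\otimes J}$, where $\varphi$ is a triangular pulse of unit norm on $[-w,w]$. Only finitely many positions are reached by time $k+1$. Hence $\mathbb Z$ can afterwards be replaced by a long cycle.

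Outside the active phases, replace the updating matrix by $\mu I$. By linearity this takes a conditional expectation of $z_k$, so it cannot increase $a_k$. Call the resulting process $\bar z_t$. Let $v_t$ be the process which, in addition, uses $U^{[l]}$ at *all* positions during active phase $l$.

We first show that $v_t$ is localised. Weight position $y$ by $e^{\beta y}$, with $|\beta|\le1$. The operator $T$ multiplies the weighted norm by $e^\beta$. One step therefore multiplies the weighted second moment by at most
$$1-\mu+\mu(1-\theta+\theta e^\beta)^2\le e^{2\tau\beta+C\beta^2}.$$
Take $\beta=\pm k^{-1/2}$. For $t\le k$, the second moment of $v_t$ outside $|y-\tau t|\le2w$ is then at most $Ce^{-2k^\epsilon}$.

During active phase $l$, this interval lies well inside zone $l$, where the two updating matrices agree. Each step of $\bar z_t$ is a mean-square contraction. Summing the one-step discrepancies gives
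$$(\mathbb E\|\bar z_k-v_k\|^2)^{1/2}\le Cke^{-k^\epsilon}.$$

Now take the Fourier transform of $v_t$ in the position. Each frequency $p$ evolves separately in $Z$, with $\zeta_i=e^{\mathrm i(\omega_i+p)}$. Since $\|\varphi-\Sigma\varphi\|\le C/w$, at least half of the spectral mass of $\varphi$ has $|p|\le C/w=o(\omega_0)$. For these frequencies (15) holds. Moreover, (12) holds because $\lambda_i\Delta_l=o(1)$ for $i<l$. So Lemma 4.2 applies.

Between $t_J$ and $k$, layer $J$ loses only a constant factor. Therefore
$$a_k\ge C^{-1}m_J^{-1}(m_J/k)^{\bar s}\ge C^{-1}k^{-(1+\bar s)/2-2\epsilon}.$$
Let $\bar s\downarrow\sigma$ and $\epsilon\downarrow0$, and apply Lemma 4.1. □

### 4.4. Convex Costs

A nonlinear operator can react when a signal crosses a threshold. This lets it keep time more accurately, and so continue the cascade for longer. The following timer is constructed in Appendix B.

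**Lemma 4.3.** *Let $k$ be large, $2\le l\le J$ and $\Gamma>0$. There exist a finite-dimensional Hilbert space, an operator $F$ on it with $F0=0$, a real function $\nu$ and a point $y_0$ such that*
$$\|Fy-Fy'\|^2+\Gamma|\nu(y)-\nu(y')|^2\le\|y-y'\|^2\quad\forall y,y',\qquad\|y_0\|^2\le C\Gamma\,\frac{k+m_l^2}{\Delta_l^3}. \tag{17}$$
*Along $y_{t+1}=(1-\tau)y_t+\tau Fy_t$, the numbers $\nu(y_t)$ with $t\le k$ lie in $[0,C/\Delta_l]$, vanish outside transit phase $l$, and sum to $\pi/(2\tau)$.*

**Theorem 4.2.** *For every $\gamma>1/(2-\sigma)$, we have $W_k\ge k^{-\gamma}$ for all large $k$.*

*Proof.* Fix $s\in(0,\sigma)$ and take $\alpha=(1-s)/(2-s)$.

*Step 1: a time-varying linear system.* Work in $\mathbb C^J\otimes Z$, and call $e_l\otimes Z$ *site* $l$. The updating matrix acts on site $l$ as $U^{[l]}$, with the same Bernoulli variables at all sites. Put $K_l=e_le_{l-1}^T-e_{l-1}e_l^T$ and $\epsilon_i=\lambda_i/\ln k$. For $\boldsymbol\nu=(\nu_2,\dots,\nu_J)$, let
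$$V(\boldsymbol\nu)=\sum_ie^{\mathrm i\omega_i-\epsilon_i}\exp\Big(\sum_{2\le l\le J:\ i\in\mathcal R_l}\nu_lK_l\Big)\otimes\Pi_i .$$
Let $\nu_{l,t}$ be the timer signals of Lemma 4.3, set to zero for $t>k$. Start from $v_0=e_1\otimes g^{\otimes J}$ and run (3) with $T_t=V(\boldsymbol\nu_t)$.

By induction, site $l$ contains only layers $0,\dots,l$, and for $l\ge2$ it is empty up to time $t_{l-1}$. For $t_l'\le t\le t_l$, let $E_i(t)$ be the second moment of layer $i$ at site $l$. The sites are decoupled during active phases and (15) holds, so (13) and (14) follow.

We check (12). For $l=1$ it follows from $\lambda_0\Delta_1=o(1)$. For $l\ge2$ and $i\in\mathcal R_l$, consider the product of the mean steps over transit phase $l$. On the eigenvectors of $K_l$ with eigenvalues $\pm\mathrm i$, it acts on layer $i$ as
$$P_\pm=\prod_t\big(1-\tau+\tau e^{-\epsilon_i+\mathrm i(\omega_i\pm\nu_{l,t})}\big).$$
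The logarithm of each factor is $\mathrm i\tau(\omega_i\pm\nu_{l,t})+O(1/m_l+1/\Delta_l^2)$. Hence $P_\pm=\pm\mathrm i\,e^{\mathrm i\tau\omega_i\Delta_l}(1+o(1))$. The entry that maps site $l-1$ to site $l$ has modulus $|P_+-P_-|/2=1-o(1)$. Jensen's inequality now gives (12).

Layer $J$ loses only a constant factor after $t_J$, so Lemma 4.2 yields
$$\mathbb E\|v_k-V(0)v_k\|^2\ge C^{-1}m_J^{-1}(m_J/k)^{\bar s}. \tag{18}$$

*Step 2: the late layers are small.* For $i\in\mathcal R_l$ we have $\nu_{l,t}=o(\omega_i)$. On layer $i$, each $T_t$ is therefore a normal operator whose eigenvalues satisfy (15). By (16), there are $\lambda_i'=(1-o(1))\lambda_i$ and $K=1+o(1)$ such that, on this layer,
$$\|\bar T_t\|^2\le1-\lambda_i',\qquad c\|I-T_t\|^2\le K\lambda_i'.$$
So (10) holds with mass $K\|\Pi_i\xi\|^2$ at $\lambda_i'$, and Lemma 3.3 applies with exponent $s$.

Layer $i\ge1$ is empty up to time $t_{i-1}$, and afterwards its second moment can grow only through the noise in (4). Layer $0$ has second moment at most one. Hence, for a suitable constant $C_1$,
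$$\mathbb E\|\Pi_iv_t\|^2\le\beta_i/2\quad\text{for all }i\text{ and }t\le k,\qquad\beta_i=C_1(m_i/k)^s. \tag{19}$$

*Step 3: an autonomous nonexpansive operator.* Take $N'$ replicas of the space of Step 1, each with its own $N$ independently updated blocks. Let $V(\boldsymbol\nu)$ and $\Pi_i$ act on all replicas at once. Let $P_{\mathcal B}$ be the projection onto the closed convex set $\mathcal B=\{v:\|\Pi_iv\|^2\le\beta_i\ \forall i\}$.

The exponential is 1-Lipschitz on skew-symmetric matrices. For $v,v'\in\mathcal B$, this gives
$$\|\Pi_i(V(\boldsymbol\nu)v-V(\boldsymbol\nu')v')\|\le e^{-\epsilon_i}\Big(\|\Pi_i(v-v')\|+\sqrt{\beta_i}\sum_{l:\,i\in\mathcal R_l}|\nu_l-\nu_l'|\Big).$$
Square this, use $e^{-2\epsilon}(a+b)^2\le a^2+b^2/(2\epsilon)$, and sum over $i$. We obtain
$$\|V(\boldsymbol\nu)v-V(\boldsymbol\nu')v'\|^2\le\|v-v'\|^2+\sum_l\Gamma_l|\nu_l-\nu_l'|^2,\qquad\Gamma_l=Cm_l(m_l/k)^s\ln k .$$

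For each $l$, take the timer of Lemma 4.3 with $\Gamma=\Gamma_l$. Collect the timer states in $y$, their operators in $F$ and their signals in $\boldsymbol\nu(y)$. By (17), the operator
$$T_0(y,v)=\big(Fy,\ V(\boldsymbol\nu(y))P_{\mathcal B}v\big)$$
is nonexpansive, and it fixes the origin. Since $m_l\ge k^\alpha$, we have $(m_l/k)^sk/m_l^2\le1$. Therefore
$$\|y_0\|^2\le C\sum_l(m_l/k)^s(1+k/m_l^2)\ln^4k\le C\ln^5k .$$

*Step 4: suppressing the timer noise.* Put one copy of the timer space in the first block of each replica. Define the isometry $\iota(y,v)=(N'^{-1/2}(y,\dots,y),v)$, and let $T=\iota T_0\iota^*$. Start from $\iota(y_0,N'^{-1/2}(v_0,\dots,v_0))$, so that $R^2\le C\ln^5k$.

Keep $k$ fixed and let $N'\to\infty$. Write $\iota^*z_t=(\hat y_t,\hat v_t)$. The copies of the timer are updated independently. Hence $\hat y_t$ follows the deterministic timer recursion up to noise of variance at most $4R^2/N'$ per step. It follows that $\hat y_t\to y_t$ in $L^2$.

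Let $\bar v_t$ consist of $N'$ independent runs of the system of Step 1, scaled by $N'^{-1/2}$ and driven by the same updating matrices as $z_t$. By (19) and the law of large numbers, $\bar v_t\in\mathcal B$ for all $t\le k$ with probability tending to one. On that event,
$$\|\hat v_{t+1}-\bar v_{t+1}\|\le2\|\hat v_t-\bar v_t\|+\|\hat y_t-y_t\|.$$
So $\|\hat v_k-\bar v_k\|\to0$ in probability. By the law of large numbers again, the squared norm of the $v$-part of $r_k$ tends in probability to the left side of (18). For large $N'$, we conclude that
$$a_k/R^2\ge C^{-1}k^{-\bar s-\alpha(1-\bar s)}\ln^{-5}k .$$

As $s\uparrow\sigma$ and $\bar s\downarrow\sigma$, the exponent tends to $\sigma+(1-\sigma)^2/(2-\sigma)=1/(2-\sigma)$. Rescale to $R=1$ and apply Lemma 4.1. □

### 4.5. Results

Theorems 3.1, 3.2, 4.1 and 4.2 combine as follows.

**Corollary 4.1.** *Let $\theta,\mu\in(0,1)$ be fixed. As $k\to\infty$,*
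$$W_k^{\rm q}=k^{-(1+\sigma)/2+o(1)},\qquad k^{-1/(2-\sigma)-o(1)}\le W_k\le k^{-1+\eta/2+o(1)}.$$
*If $\eta\ge\eta_0$, then $W_k=k^{-1/(2-\sigma)+o(1)}$.*

Since $(1+\sigma)(2-\sigma)>2$, convex costs are slower than quadratic costs by a power of $k$, for all $\theta,\mu\in(0,1)$. At $\eta=\eta_0$, the two exponents are $3/4$ and $2/3$. At $\eta=1/2$, which ADMM approaches as $\mu\to0$, we have $\sigma\approx0.75$. The quadratic exponent is then about $0.88$, and our bounds on the convex exponent are $0.75$ and about $0.80$.

## 5. CONCLUSIONS

For stochastic θ-averaged PDMM with equal update probabilities, we have determined the worst-case last-iterate exponent for quadratic costs, and for CCP costs when $\eta\ge\eta_0$. In both cases the noise can postpone part of the error until just before iteration $k$. The exponents differ because a nonlinear operator can time this more accurately.

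For $\eta<\eta_0$, the exact convex exponent remains open. The only obstacle in our proof is the positivity of the kernel in Step 2 of Lemma 3.2. Unequal update probabilities are not covered. The PDMM lower bounds use correlated link activations and problems that grow with $k$, so a fixed problem, or a network with independent losses, may converge faster.

## Appendix A: Derivation of (8) and (9)

*Kernel estimates.* The law $p_u$ is symmetric and unimodal. It satisfies $p_u(0)\le C(1+u)^{-1/2}$ and has $j$-th absolute moment $O((1+u)^{j/2})$. Summation by parts gives
$$\sum_h|h|^j|p_u(h+1)-p_u(h)|\le C(1+u)^{(j-1)/2},\qquad j=0,3 .$$
Up to a shift and a constant factor, $\partial_u^ip_u$ is the convolution of $2i$ first differences of $p_{u/(2i)}$. Hence
$$\sum_h|h|^j|\partial_u^ip_u(h)|\le C(1+u)^{j/2-i},\qquad i=1,2,\quad j=0,3 .$$

Both test functions have the form $\psi(x)=\int_0^2xe^{-xu}\phi(u)\,du$, where $\phi\ge0$ is integrable and bounded near zero. With dots denoting time derivatives of $p$,
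$$G_m=m^{-s}\Big(\delta_0+\int m\,\dot p_{mu}\,\phi(u)\,du\Big),\qquad\partial_mG_m=-\frac smG_m+m^{-s}\int(\dot p_{mu}+mu\,\ddot p_{mu})\,\phi(u)\,du .$$
Recall that $G_m\ge0$ has total mass $m^{-s}$. For $m\ge2$, the preceding bounds and Hölder's inequality give
$$\begin{gathered}
\sum_h|h|^jG_m(h)\le Cm^{j/2-s}\quad(0\le j\le3),\\
\sum_h|\partial_mG_m(h)|\le Cm^{-s-1}\ln m,\qquad\sum_h|h|^3|\partial_mG_m(h)|\le Cm^{1/2-s}.
\end{gathered}\tag{20}$$

*Two independent continuations.* Fix $n$. Put $\bar r_t=\mathbb E_nr_t$ for $t\in I_n$, and $\bar r_t=0$ otherwise. For $t,u\in I_n$, conditional independence gives
$$\mathbb E\|r_t-r_u'\|^2=a_t+a_u-2\mathbb E\langle\bar r_t,\bar r_u\rangle .$$
The noise terms $\xi_t$ and $\xi_u'$ are orthogonal to each other and to the mean steps. By (4) and (5),
$$\begin{aligned}
D_n(t+1,u+1)&\le D_n(t,u)-c\,\mathbb E\|r_t-r_u'\|^2+\eta c(a_t+a_u)\\
&=D_n(t,u)-c(1-\eta)(a_t+a_u)+2c\,\mathbb E\langle\bar r_t,\bar r_u\rangle .
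\end{aligned}\tag{21}$$
The first line with $t=u$ shows that $\frac12D_n(t,t)\le A_n$ for $t\in I_n$. With $Y_t=\sum_{j<t}\bar r_j$, we also have
$$D_n(t,u)=\tfrac12D_n(t,t)+\tfrac12D_n(u,u)+\tau^2\,\mathbb E\|Y_t-Y_u\|^2. \tag{22}$$
Cauchy-Schwarz gives $\sum_u\mathbb E\|Y_{u+h}-Y_u\|^2\le h^2A_n$. Together with (20) and (22), this proves (8).

*Moving the branching time.* For $t,u\ge n+1$, put $e_t=\mathbb E_{n+1}z_t-\mathbb E_nz_t$. Then
$$D_{n+1}(t,u)=D_n(t,u)-2\,\mathbb E\langle e_t,e_u\rangle .$$
Since $\hat G_{m-1}\ge0$, replacing $D_{n+1}$ by $D_n$ in $\Lambda_{n+1}$ can only increase it. Since also $G_{m-1}\ge0$, we may then apply (21) term by term.

Let $dS(\omega)=\mathbb E\|\sum_t\bar r_te^{-\mathrm i\omega t}\|^2\,d\omega/2\pi$. This is a positive measure of mass at most $A_n$. With $G^\Delta=G_{m-1}-G_m$, we obtain
$$\begin{aligned}
\Lambda_{n+1}-\Lambda_n\le{}&-\frac{c(1-\eta)}L\sum_{t,u\in I_n}G_{m-1}(t-u)\,a_t+\frac cL\int\hat G_{m-1}\,dS\\
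&+\frac1{2L}\sum_{t,u\in I_n}G^\Delta(t-u)D_n(t,u).
\end{aligned}\tag{23}$$

*Removing the window.* By (20) with $j=1$,
$$\sum_{u\in I_n}G_{m-1}(t-u)\ge(m-1)^{-s}-Cm^{1/2-s}/d_n(t).$$

In the last term of (23), insert (22). By (20), the two diagonal terms contribute at most $Cm^{-s-1}(\ln m)A_n$.

In the remaining sum, extend $t$ and $u$ to all of $\mathbb Z$. An index $j\in I_n$ lies in $h$ intervals $[u,u+h)$ of length $h$. Such an interval can have $u\notin I_n$ or $u+h\notin I_n$ only if $h\ge d_n(j)$. By Cauchy-Schwarz, the extension changes the sum by at most
$$\frac1L\sum_{j\in I_n}a_j\sum_{h\ge d_n(j)}h^2|G^\Delta(h)|\le\frac{Cm^{1/2-s}}L\sum_{j\in I_n}\frac{a_j}{d_n(j)} .$$

Put $\Psi_m(\omega)=m^{-s}\psi(m\lambda(\omega))=\hat G_m(0)-\hat G_m(\omega)$. By Parseval's identity and $\tau^2/|1-e^{\mathrm i\omega}|^2=c/\lambda(\omega)$, the extended sum equals
$$\frac cL\int\frac{\Psi_{m-1}-\Psi_m}{\lambda}\,dS .$$

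*Using the test function.* Condition (7) says that $-\partial_m\Psi_m/\lambda\le(1-\eta')m^{-s}-\hat G_m$. Integrating over $[m-1,m]$ and using (20), we find
$$\hat G_{m-1}+\frac{\Psi_{m-1}-\Psi_m}\lambda\le(1-\eta')(m-1)^{-s}+Cm^{-s-1}\ln m .$$
Since $S$ has mass at most $A_n$, the main terms of (23) add up to at most $-c(\eta'-\eta)(m-1)^{-s}A_n/L$. All other terms have the form of the error terms in (9). This proves (9). □

## Appendix B: Proof of Lemma 4.3

Write $t_*=t_{l-1}$ and $\Delta=\Delta_l$, and put $w=8\lceil\max(k-t_*,3\sqrt k)\rceil$. Then $w^2\le C(k+m_l^2)$. Let $\Sigma$ be the shift on a cycle long enough to avoid wrapping around. Let $y_0$ be the normalised indicator of $\{1,\dots,w\}$, and put $e=\Sigma^ny_0$ with $n=\lceil\tau k\rceil+w/2$.

*The linear signal.* If the operator were $\Sigma$, the signal $\langle y_t,e\rangle$ would be
$$u_t=\mathbb E\big(1-|X_t-n|/w\big)_+,\qquad X_t\sim\mathrm{Bin}(t,\tau).$$
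For $t\le k$, the standard deviation of $X_t$ is at most $w/48$. Put $\ell_t=(\tau t-n+w)/w$. Then $\ell_t\le1/2$, $\ell_{t_*}\ge1/3$ and $|u_t-(\ell_t)_+|\le1/48$.

If $\ell_t\ge1/4$, Chebyshev's inequality shows that $n-w\le X_t<n$ with probability at least $143/144$. In that case
$$0.9\,\tau/w\le u_{t+1}-u_t\le\tau/w .$$
If $\ell_t<1/4$, then $u_t\le13/48<u_{t_*}$. In particular, $u_t\le u_{t_*}$ for all $t\le t_*$.

*The threshold.* Define
$$\vartheta(y)=\frac w{\tau\Delta}\big(\langle y,e\rangle-u_{t_*}\big),\qquad\bar\vartheta=\min(\vartheta_+,1),\qquad\chi=\big(\min(\bar\vartheta,\tfrac12-\bar\vartheta)\big)_+,$$
and let
$$Fy=\Sigma\Big(y-\frac{\bar\vartheta(y)}{4w}\,e\Big).$$
Then $F0=0$. For large $k$, the quantity $\bar\vartheta/(4w)$ is a nondecreasing, 1-Lipschitz function of $\langle y,e\rangle$. Moreover, $\chi$ is a 1-Lipschitz function of $\bar\vartheta$. Hence
$$\|y-y'\|^2-\|Fy-Fy'\|^2\ge\frac{\bar\vartheta(y)-\bar\vartheta(y')}{4w}\,\langle y-y',e\rangle\ge\frac{\tau\Delta}{4w^2}\,|\chi(y)-\chi(y')|^2. \tag{24}$$

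*The trajectory.* Up to time $t_*$, the nonlinear term and $\chi$ both vanish. Afterwards, the nonlinear term moves the trajectory by at most $\tau/(4w)$ per step. Therefore
$$\frac{t-t_*}{2\Delta}\le\vartheta(y_t)\le\frac{3(t-t_*)}{2\Delta}\qquad\text{for }t_*\le t\le k .$$
So $\chi(y_t)=0$ outside transit phase $l$. Also $\chi(y_t)\ge1/16$ when $\Delta/8\le t-t_*\le\Delta/4$, which gives $\sum_{t\le k}\chi(y_t)\ge\Delta/C$.

Put $\nu=\pi\chi/\big(2\tau\sum_{t\le k}\chi(y_t)\big)$. This signal has the stated properties. By (24), the first inequality of (17) holds with $\Gamma_0=\Delta^3/(Cw^2)$ in place of $\Gamma$, and $\|y_0\|=1$.

Finally, let $A=\sqrt{\Gamma/\Gamma_0}$. Replace $y_0$, $F(y)$ and $\nu(y)$ by $Ay_0$, $AF(y/A)$ and $\nu(y/A)$. This leaves the numbers $\nu(y_t)$ unchanged and gives (17). □
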